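# Conformal Prediction for Hierarchical Data: Component-wise Efficiency without Distributional Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principato et al. (2026a) proved that reconciling the forecasts of hierarchical data shortens component-wise split conformal intervals. Their inequalities hold in expectation and for elliptical residuals, and the version for individual components needs the true covariance matrix. We remove these three restrictions by adding a randomized guard to the reconciliation step. The guarded intervals are never longer than the plain ones, on any data set and at any component. They keep coverage $1-\alpha$ under exchangeability provided that $(N+1)\alpha/2$ is not an integer, where $N$ is the calibration size, and we show that this condition is necessary. The benefit of reconciliation is preserved. An oracle inequality holds for every residual distribution. For elliptical residuals and rational $\alpha$, the gain of the oracle minimum-trace projection is recovered up to order $k/N+(\log N/N)^{2/3}$, where $k$ is the number of aggregation constraints. A matching lower bound shows that no procedure with the same guarantees achieves a better rate.

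## 1 Introduction

This article studies when a hierarchy can be used to shorten conformal prediction intervals without any risk of lengthening one of them.

### 1.1 Motivation

In hierarchical data, some components are known linear combinations of the others, as when regional demands add up to a national demand. Forecasts produced separately for each component usually violate these relations. Reconciliation uses the violations to correct the forecasts, and split conformal prediction [SCP] then turns the corrected forecasts into intervals.

The coverage of these intervals is distribution-free, but their advantage over unreconciled intervals is not. A projection may spread the rare large errors of one component over many others and make their intervals much longer (Proposition 1). We look for an efficiency guarantee that asks no more of the data than the coverage guarantee does.

### 1.2 Related work

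**Forecast reconciliation.** The minimum-trace [MinT] projection is due to Wickramasuriya et al. (2019). It can be read as a regression of forecast errors on constraint violations (see also Nguyen et al., 2026), and we use this reading throughout.

The closest work is Principato et al. (2026a). For i.i.d. elliptical residuals, their Theorem 3 shows that a weighted orthogonal projection reduces the corresponding weighted sum of expected squared lengths. Their Theorem 4 and Corollary 1 show that MinT, computed with the true covariance matrix, does at least as well at each component as any other projection and as plain SCP. They obtain domination on every data set only for joint coverage. A follow-up (Principato et al., 2026b) treats coverage for hierarchies that change over time.

**Selection among conformal predictors.** Keeping the shorter of two conformal intervals gives domination, but the coverage guarantee then falls short of $1-\alpha$ by order $N^{-1/2}$ (Yang & Kuchibhotla, 2021). Exact coverage can be restored by a further data split (same reference), by full conformalization (Liang et al., 2024), or by stable randomized selection at an adjusted level (Hegazy et al., 2025). These corrections do not guarantee an interval at most as long as a prescribed candidate at level $1-\alpha$. Oracle inequalities for empirical length minimization appear in Yang & Kuchibhotla (2021) and Le Bars & Humbert (2025), and the estimation step of our Theorem 2 follows their approach.

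**Tools borrowed from other fields.** Our guard measures a distance to instability, as in propose-test-release (Dwork & Lei, 2009). An acceptance probability that starts at a tiny value and grows multiplicatively appears in private partition selection (Desfontaines et al., 2022). Comparing two rules only where they disagree goes back to McNemar (1947).

### 1.3 Contributions and challenges

Plain SCP dominates itself, so the task is to combine domination and exact coverage with the full gain of reconciliation.

**Main contributions.**

- **Uniform domination with exact coverage.** Guarded SCP is valid under exchangeability and is never longer than its benchmark at any component (Theorem 1).
- **A distribution-free oracle inequality.** It competes at each component with the best linear reconciliation, without shape or moment assumptions (Theorem 2).
- **The MinT gain without an oracle.** For elliptical residuals, possibly of infinite variance, it recovers the gain of oracle MinT at a rate that depends on the hierarchy only through the number of constraints (Theorem 3).
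- **Optimality.** This rate is minimax, including its logarithm, and the arithmetic condition on $N$ cannot be removed (Theorem 4).

**Technical challenges.** The only coverage available to pay for a data-driven choice is the rounding surplus of plain SCP, which is below $2/N$. The usual bound on selection bias is of order $N^{-1/2}$. Our guard spends the surplus only when the evidence for reconciliation first appears. Every further increase in its acceptance probability is paid for by widening the reconciled interval, within the length of the plain one.

### 1.4 Outline

Section 2 defines the objectives and the procedure. Section 3 states the distribution-free results, and Section 4 the optimal rate for elliptical residuals. Complete proofs are in the appendices.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\mathfrak L$ for the Lebesgue measure on $\mathbb R$. For $s\in\mathbb R^N$ with order statistics $s_{(1)}\le\dots\le s_{(N)}$ and for $j\in[N]$, let
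$$I_j(s)=[s_{(j)},\,s_{(N+1-j)}]\qquad\text{and}\qquad \ell_j(s)=s_{(N+1-j)}-s_{(j)}.$$
The quantity $\ell_j(s)$ is non-increasing in $j$, and may be negative for $j>(N+1)/2$.

## 2 Objectives and methodology

**Setting.** We use the framework of Principato et al. (2026a). The data are pairs $(\mathbf x_t,\mathbf y_t)_{t\le T}$, and $(\mathbf x_{T+1},\mathbf y_{T+1})$ is a new point. Each $\mathbf y_t\in\mathbb R^m$ lies in $\operatorname{Im}(H)=\ker(K)$, where
$$H=\begin{bmatrix}\mathrm{Id}_n\\ H_{\rm sub}\end{bmatrix},\qquad K=\begin{bmatrix}-H_{\rm sub}&\mathrm{Id}_k\end{bmatrix},\qquad 2\le n<m,\qquad k=m-n.$$
No row of $H$ is null, since such a row would describe a component equal to zero.

The data are split into a training set, an estimation set and a calibration set. The training set yields a regressor $\widehat{\boldsymbol\mu}$, and we work conditionally on it. Let
$$\widehat{\mathbf s}_t=\mathbf y_t-\widehat{\boldsymbol\mu}(\mathbf x_t)\qquad\text{and}\qquad \mathbf z_t=K\widehat{\mathbf s}_t=-K\widehat{\boldsymbol\mu}(\mathbf x_t)$$
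be the residuals and the constraint violations.

A matrix $P$ is *admissible* if $PH=H$, or equivalently if $P=\mathrm{Id}_m-BK$ for some $m\times k$ matrix $B$. The identity and all projections onto $\operatorname{Im}(H)$ are admissible. The forecasts $P\widehat{\boldsymbol\mu}(\mathbf x_t)$ then have residuals $P\widehat{\mathbf s}_t$.

Let $N$ be the calibration size and $a=\lfloor (N+1)\alpha/2\rfloor$, where $\alpha\in(0,1)$. Then $2a\le N$. We assume $a\ge1$, as SCP otherwise returns the whole line. At component $i$, SCP with matrix $P$ returns
$$\mathcal C_i^P=\big(P\widehat{\boldsymbol\mu}(\mathbf x_{T+1})\big)_i+I_a(s),$$
where $s$ lists the calibration scores $(P\widehat{\mathbf s}_t)_i$. Its length is denoted by $L_i^P$. Plain SCP corresponds to $P=\mathrm{Id}_m$.

### 2.1 Objectives, part 1: coverage and uniform domination

Fix an admissible *benchmark* $P_0$, typically $\mathrm{Id}_m$. For continuous i.i.d. scores, its miscoverage is exactly $2a/(N+1)$.

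**Definition 1.** Let $\delta\ge0$. A possibly randomized procedure returning measurable sets $\mathcal C_1,\dots,\mathcal C_m$ is *$\delta$-safe* if, for each $i\in[m]$:

1. $\mathfrak L(\mathcal C_i)\le L_i^{P_0}$ for all data sets and all outcomes of the randomization;
2. $\mathbb P(y_{T+1,i}\notin\mathcal C_i)\le(1+\delta)\,2a/(N+1)$ whenever the data are i.i.d.

The second condition is exactly coverage $1-\alpha$ when $\delta$ equals
$$\delta_\alpha=\frac{(N+1)\alpha}{2a}-1\in[0,1/a).$$
We have $\delta_\alpha>0$ unless $(N+1)\alpha/2$ is an integer.

Our bounds depend on $\delta$ only through $\Lambda=\log(1/\delta)$. If $\alpha/2=u/v$ for positive integers $u,v$ and $\delta=\delta_\alpha>0$, then $\delta\ge1/(va)$, so that
$$\log a\le\Lambda\le\log\big(u(N+1)\big).\tag{1}$$

### 2.2 Objectives, part 2: keeping the gain of reconciliation

Among safe procedures, we want one that is nearly as short as SCP with the best admissible matrix. Using a fixed projection does not meet these objectives, even in expectation.

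**Proposition 1.** *Assume that some row of $H$ has at least two nonzero entries. There is a residual distribution with independent, symmetric and bounded components such that, for every projection $P$ onto $\operatorname{Im}(H)$ and all positive weights $w_i$,*
$$\frac{\sum_i w_i\,\mathbb E\big[(L_i^{P})^2\big]}{\sum_i w_i\,\mathbb E\big[(L_i^{\mathrm{Id}})^2\big]}\longrightarrow+\infty\qquad\text{as }N\to\infty.$$

Theorem 3 and Corollary 1 of Principato et al. (2026a) therefore fail without ellipticity, and removing that assumption requires a change of procedure.

### 2.3 Methodology: guarded SCP

#### 2.3.1 The guard

Let $P_1$ be a second admissible matrix, the *challenger*, which may depend on the estimation set. For $\delta\in(0,1)$, $g\ge1$ and $v\ge0$, set
$$\psi(g,v)=\frac{g(g-1)}{v+2g},\qquad p(g,v)=\min\big\{1,\ \delta\,e^{\psi(g,v)}\big\},\qquad p(0,v)=0.$$
Let $\operatorname{Ext}(s)$ be the set of indices of the $a$ smallest and the $a$ largest entries of $s$. Ties are broken by independent uniform marks attached to the observations.

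> **Algorithm 1 (guarded component-wise SCP).** For each $i\in[m]$:
>
> 1. Compute the calibration scores $s_t=(P_0\widehat{\mathbf s}_t)_i$ and $s'_t=(P_1\widehat{\mathbf s}_t)_i$.
> 2. Let $G$ be the largest $g\in[a-1]$ such that $\ell_{a-g}(s')\le\ell_{a+g}(s)$, or $G=0$ if there is none.
> 3. Let $V=|\operatorname{Ext}(s)\setminus\operatorname{Ext}(s')|$.
> 4. If $G\ge3$ and $(G-1)(G-2)\ge\Lambda(V+2G)$, return $\mathcal C_i^{P_1}$.
> 5. Otherwise, return $\big(P_1\widehat{\boldsymbol\mu}(\mathbf x_{T+1})\big)_i+I_{a-G}(s')$ with probability $p(G,V)$, and $\mathcal C_i^{P_0}$ with the remaining probability.

Here $G$ is the lead of the challenger, measured in ranks, and $V$ measures how much the two scores disagree on which points are extreme. The guard costs $O(N\log N)$ operations per component.

#### 2.3.2 A data-based challenger

For this construction and for Theorems 2–4, the benchmark is deterministic and the estimation set also has $N$ points.

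Fix $i$ and let $s^\beta=(P_0\widehat{\mathbf s})_i-\beta^\top\mathbf z$ for $\beta\in\mathbb R^k$. These are exactly the $i$-th scores of the admissible matrices, and choosing one $\beta$ per component defines such a matrix. With $Q_\beta$ the quantile function of $s^\beta$, let
$$\lambda_\beta(u)=Q_\beta(1-u)-Q_\beta(u)\qquad\text{and}\qquad\lambda^\star(u)=\inf_{\beta}\lambda_\beta(u).$$
Let $\widehat\lambda_\beta$ be the empirical version of $\lambda_\beta$ on the estimation set, and let
$$\varepsilon=c_0\sqrt{(k+\Lambda+\log N)/N},$$
where $c_0$ is a universal constant fixed in Appendix B.

If $5\varepsilon\ge\alpha/2$, take $\widehat\beta=0$. Otherwise, form the shortlist
$$\mathcal B=\big\{\beta:\ \widehat\lambda_\beta(\alpha/2-2\varepsilon)\le\widehat\lambda_{\beta'}(\alpha/2-4\varepsilon)\ \text{ for all }\beta'\big\}.$$
Group the estimation points into $J=\lfloor N/2\rfloor$ disjoint pairs, write $\Delta_j$ for the difference within pair $j$, and take
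$$\widehat\beta\in\operatorname*{argmin}_{\beta\in\mathcal B}\widehat{\mathcal T}(\beta),\qquad
\widehat{\mathcal T}(\beta)=\max_{\mathbf u\in\mathbb R^k}\bigg|\frac1J\sum_{j=1}^J\operatorname{sign}(\mathbf u^\top\Delta_j\mathbf z)\operatorname{sign}(\Delta_js^\beta)\bigg|.\tag{2}$$

The shortlist provides the distribution-free guarantee, and the sign criterion provides the fast rate for elliptical residuals. The latter combines the idea of regression depth (Rousseeuw & Hubert, 1999) with the arcsine formula for Kendall's tau (Lindskog et al., 2003).

## 3 Analysis of guarded SCP without distributional assumptions

### 3.1 Coverage and uniform domination

**Assumption 1.** Conditionally on the training and estimation sets, the calibration residuals and $\widehat{\mathbf s}_{T+1}$ are exchangeable.

**Theorem 1.** *Let $\delta\in(0,1)$, and let $P_0$ and $P_1$ be admissible matrices computed from the training and estimation sets. On every data set, Algorithm 1 satisfies*
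$$\forall i\in[m],\qquad\mathfrak L(\mathcal C_i)\le L_i^{P_0}.$$
*Under Assumption 1, it also satisfies*
$$\forall i\in[m],\qquad\mathbb P(y_{T+1,i}\in\mathcal C_i)\ge1-(1+\delta)\frac{2a}{N+1}.$$
*In particular, if $(N+1)\alpha/2$ is not an integer, the choice $\delta=\delta_\alpha$ gives coverage at least $1-\alpha$.*

With $P_0=\mathrm{Id}_m$, the inequalities in Theorem 3 and Corollary 1 of Principato et al. (2026a) thus hold for guarded SCP surely and for all weights at once. One may also take any of their projections as $P_0$. The guarded intervals are then never longer than theirs, and inherit their efficiency guarantees.

*Sketch of proof.* Let each of $N+1$ fixed points act in turn as the new point. The lead then takes at most two values, $g$ and $g+1$. Moving to the widened challenger loses some number $W_g$ of covered points and gains $W_g+2g$ others. The acceptance probability may therefore vary by a factor $1+2g/W_g$ at no cost in coverage, and $\psi$ respects this limit. A loss can occur only for $g=0$, where the acceptance probability is at most $\delta$.

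### 3.2 Efficiency results: an oracle inequality for every distribution

The guard leaves a clearly better challenger unchanged.

**Lemma 1.** *Suppose that an integer $h$ satisfies $\sqrt{\Lambda V}+2\Lambda+3\le h<a$ and $\ell_{a-h}(s')\le\ell_{a+h}(s)$. Then Algorithm 1 returns $\mathcal C_i^{P_1}$.*

*Proof.* We have $G\ge h\ge3$ and $(G-1)(G-2)-2\Lambda G\ge G(G-3-2\Lambda)\ge\Lambda V$. ∎

**Example 1.** The experiments of Principato et al. (2026a) use $\alpha=0.1$ and $N=2\cdot10^5$. Then $a=10^4$, $\delta_\alpha=5\cdot10^{-6}$ and $V\le 2a$, so $h=522$ is allowed. The reconciled 90% interval is returned as soon as the reconciled interval at level 90.53% is no longer than the plain one at level 89.47%.

**Theorem 2.** *Let the estimation and calibration residuals be i.i.d. with any distribution, and assume $5\varepsilon<\alpha/2$. For each $i$, with probability at least $1-2/N$, Algorithm 1 with challenger (2) satisfies*
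$$\mathfrak L(\mathcal C_i)\le\lambda^\star(\alpha/2-5\varepsilon)+\big[\lambda_0(\alpha/2-\varepsilon)-\lambda_0(\alpha/2+\varepsilon)\big].$$
*The bracket may be dropped if $\lambda^\star(\alpha/2-5\varepsilon)\le\lambda_0(\alpha/2+\varepsilon)$.*

**Remark 1.** If the residuals have a positive density on $\mathbb R^m$, each $\lambda_\beta$ is continuous. When $\Lambda=o(N)$, the bound then tends to $\lambda^\star(\alpha/2)$, the best limiting length among all admissible matrices.

## 4 Analysis of guarded SCP for elliptical residuals

### 4.1 Efficiency results: comparison with the oracle

A random vector is spherical if its law is invariant under orthogonal maps.

**Assumption 2.** The estimation and calibration residuals are i.i.d. copies of $\mathbf c+M\boldsymbol\zeta$. Here $M$ is an invertible $m\times m$ matrix, $\boldsymbol\zeta$ is spherical, $\mathbb P(\boldsymbol\zeta=\mathbf 0)=0$, and $\mathbb E|\zeta_1|^\gamma<\infty$ for some $\gamma>0$.

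With $\Gamma=MM^\top$, the oracle MinT projection is $P^\star=H(H^\top\Gamma^{-1}H)^{-1}H^\top\Gamma^{-1}$. The covariance matrix, when it exists, is proportional to $\Gamma$. Define the regret
$$\mathcal R_i=\frac{\mathbb E\big[\mathfrak L(\mathcal C_i)^2\big]-\mathbb E\big[(L_i^{P^\star})^2\big]}{\mathbb E\big[(L_i^{P_0})^2\big]}.$$
It equals the relative gain of the oracle over the benchmark, minus that of the procedure.

**Theorem 3.** *Under Assumption 2, there are constants $C$ and $N_0$, depending only on $\alpha$ and the law of $\zeta_1$, such that the following holds. For $N\ge N_0$ and $\delta\in(0,1/a]$, Algorithm 1 with challenger (2) satisfies*
$$\forall i\in[m],\qquad\mathcal R_i\le C\min\Big\{1,\ \frac kN+\Big(\frac\Lambda N\Big)^{2/3}\Big\}.$$

*Sketch of proof.* Scores are linear forms in $\boldsymbol\zeta$, up to constants. If the benchmark makes an angle $\theta$ with the oracle, the available gain is of order $\theta^2$, and a good challenger leads by about $N\theta^2$ ranks. Since $V$ is at most of order $N\theta$, the guard asks for a lead of about $\sqrt{\Lambda N\theta}$. It can thus hold back the gain only when $\theta^3$ is at most of order $\Lambda/N$.

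**Practical implementation.** We do not claim that (2) is tractable for large $k$. For Gaussian residuals and $N>m+2$, the usual plug-in MinT projection suffices as a challenger. Appendix C.3 shows that it gives $\mathcal R_i\le4k/(N-k-2)+C(\Lambda/N)^{2/3}$.

### 4.2 Efficiency results: lower bounds

Take features $\mathbf x\in\mathbb R^k$ and the fixed regressor $\widehat{\boldsymbol\mu}(\mathbf x)=(\mathbf 0,-\mathbf x)$. Then $\mathbf z=\mathbf x$ and $(\mathbf y_{1:n},\mathbf x)\mapsto\widehat{\mathbf s}$ is a linear bijection, so every residual distribution can occur. The procedures below may use the $2N$ estimation and calibration points in any way, and need not return intervals.

**Theorem 4.** *Fix $H$, $P_0$ and $i$.*

*(a) Every $0$-safe procedure satisfies $\mathfrak L(\mathcal C_i)=L_i^{P_0}$ almost surely whenever the residuals are i.i.d. with a density.*

*(b) There are $c>0$ and $N_0$, depending only on $\alpha$, such that for $N\ge N_0$ and $\delta\in(0,1/a]$, every $\delta$-safe procedure satisfies*
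$$\sup\ \mathcal R_i\ \ge\ c\min\Big\{1,\ \frac kN+\Big(\frac\Lambda N\Big)^{2/3}\Big\},$$
*where the supremum is over non-degenerate Gaussian residual distributions.*

By part (a), when $(N+1)\alpha/2$ is an integer, coverage $1-\alpha$ and uniform domination exclude any gain for residuals with a density. For all other large $N$ and rational $\alpha$, Theorems 3 and 4 and inequality (1) show that the minimax regret under these two requirements is of order
$$\min\big\{1,\ k/N+(\log N/N)^{2/3}\big\}.$$

**Remark 2.** In the integer case, one may run both the benchmark and the guard with one calibration point fewer. One may instead keep all points and take, say, $\delta=N^{-10}$. The coverage is then at least $1-\alpha-N^{-10}$ and the rate is unchanged.

## 5 Discussion and future work

Reconciliation can be made harmless at every component and on every data set, and we determined the order of the price for elliptical residuals.

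Three limitations remain. First, the guard acts separately on each component, so the underlying point forecasts need not be coherent. They are coherent when the challenger is a projection and step 4 applies at all components. Second, as in Principato et al. (2026a), the benchmark shares the calibration set and does not use the estimation points for calibration. Third, we did not optimize the constants in Theorems 2–4, nor evaluate the procedure numerically. Extending the guard to hierarchical time series is a natural next question.

## References

- D. Desfontaines, J. Voss, B. Gipson, C. Mandayam (2022). Differentially private partition selection. *Proceedings on Privacy Enhancing Technologies*.
- L. Devroye, G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
- C. Dwork, J. Lei (2009). Differential privacy and robust statistics. *STOC*.
- M. Hegazy, L. Aolaritei, M. I. Jordan, A. Dieuleveut (2025). Valid selection among conformal sets. arXiv:2506.20173.
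- B. Le Bars, P. Humbert (2025). On volume minimization in conformal regression. arXiv:2502.09985.
- J. Lei, J. Robins, L. Wasserman (2013). Distribution-free prediction sets. *JASA* 108.
- R. Liang, W. Zhu, R. F. Barber (2024). Conformal prediction after data-dependent model selection. arXiv:2408.07066.
- F. Lindskog, A. McNeil, U. Schmock (2003). Kendall's tau for elliptical distributions. In *Credit Risk*. Physica-Verlag.
- P. Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.
- Q. McNemar (1947). Note on the sampling error of the difference between correlated proportions or percentages. *Psychometrika* 12.
- M. Nguyen, F. Vahid, S. L. Wickramasuriya (2026). Hierarchical forecasting: the role of information. arXiv:2605.29611.
- G. Principato, G. Stoltz, Y. Amara-Ouali, Y. Goude, B. Hamrouche, J.-M. Poggi (2026a). Conformal prediction for hierarchical data. *TMLR*; arXiv:2411.13479.
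- G. Principato, Y. Amara-Ouali, Y. Goude, B. Hamrouche, J.-M. Poggi (2026b). Probabilistic forecasting of electric vehicle charging in a time-varying hierarchical infrastructure. arXiv:2610.13588.
- P. J. Rousseeuw, M. Hubert (1999). Regression depth. *JASA* 94.
- S. L. Wickramasuriya, G. Athanasopoulos, R. J. Hyndman (2019). Optimal forecast reconciliation for hierarchical and grouped time series through trace minimization. *JASA* 114.
- Y. Yang, A. K. Kuchibhotla (2021). Selection and aggregation of conformal prediction sets. arXiv:2104.13871.

# Appendices

The component $i$ is fixed in Appendices A–D.

- Appendix A proves coverage and domination (Theorem 1).
- Appendix B proves the oracle inequality (Theorem 2).
- Appendix C proves the rate for elliptical residuals (Theorem 3).
- Appendix D proves the lower bounds (Theorem 4).
- Appendix E proves Proposition 1.

## A Proof of coverage and uniform domination (Theorem 1)

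**Domination.** The algorithm departs from the benchmark only if $G\ge1$. In that case
$$\ell_a(s')\le\ell_{a-G}(s')\le\ell_{a+G}(s)\le\ell_a(s).$$

**Reduction to a fixed sample.** Attach an independent uniform mark to the new point as well. Fix $N+1$ pairs $(s_t,s'_t)$ with distinct marks. For each $t\in[N+1]$, run the algorithm with $t$ as the new point and the others as calibration points. Denote the calibration scores of this run by $s^{-t}$ and $s'^{-t}$, its statistics by $G_t$ and $V_t$, and its probability of covering $t$ by $\pi_t$.

The algorithm is symmetric in the marked calibration points. By exchangeability, it suffices to prove
$$\sum_{t=1}^{N+1}\pi_t\ge N+1-2a-2a\delta.\tag{3}$$

Rank the $N+1$ points according to each score. Let $A$ be the set of points with $s$-rank in $\{a+1,\dots,N+1-a\}$. For $0\le g<a$, let $B_g$ be the set of points with $s'$-rank in $\{a-g+1,\dots,N+1-a+g\}$. Then
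$$|A|=N+1-2a\qquad\text{and}\qquad|B_g|=|A|+2g.$$
If $t\in A$, then $s_t\in I_a(s^{-t})$. If $t\in B_g$, then $s'_t\in I_{a-g'}(s'^{-t})$ whenever $g\le g'<a$. Finally, let
$$W=|A\setminus B_0|=2a-|A^c\cap B_0^c|.$$

**Lemma 2.** *For all $t,u\in[N+1]$, we have $|G_t-G_u|\le1$ and $|V_t-W|\le1$.*

*Proof.* The samples $s^{-t}$ and $s^{-u}$ differ by one replacement, so their order statistics interlace. Hence $\ell_{j+1}(s^{-t})\le\ell_j(s^{-u})$ for $j<N$. The same holds with $t$ and $u$ exchanged, and for $s'$. If $g=G_t\ge2$, we get
$$\ell_{a-g+1}(s'^{-u})\le\ell_{a-g}(s'^{-t})\le\ell_{a+g}(s^{-t})\le\ell_{a+g-1}(s^{-u}).$$
Thus $G_u\ge G_t-1$, which also holds when $G_t\le1$. The first claim follows by symmetry.

Next, $V_t=2a-|\operatorname{Ext}(s^{-t})\cap\operatorname{Ext}(s'^{-t})|$. The set $\operatorname{Ext}(s^{-t})$ equals $A^c$ if $t\in A$. Otherwise it is $A^c$ with $t$ replaced by another point. The same holds for $s'$ and $B_0^c$. Compare the intersection with $A^c\cap B_0^c$:

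- if $t$ is in neither $A^c$ nor $B_0^c$, it is unchanged;
- if $t$ is in exactly one of them, it loses nothing and gains at most one point;
- if $t$ is in both, it loses $t$ and gains at most two points.

Its size therefore changes by at most one. ∎

We now prove (3). Note that $p(g,v)$ is non-decreasing in $g$ and non-increasing in $v$.

**Case 1: step 4 applies in some run $t$.** By Lemma 2, every run $u$ satisfies
$$\psi(G_u,V_u)\ge\psi(G_t-1,V_t+2)=\frac{(G_t-1)(G_t-2)}{V_t+2G_t}\ge\Lambda.$$
Hence $p(G_u,V_u)=1$, and every run returns a challenger interval, widened or not. All points of $B_0$ are covered, which gives (3).

**Case 2: step 4 applies in no run.** Let $g=\min_tG_t$, so that $G_t\in\{g,g+1\}$ for all $t$. With $p_t=p(G_t,V_t)$, we have $\pi_t\ge(1-p_t)\mathbf 1_A(t)+p_t\mathbf 1_{B_g}(t)$. Therefore
$$\sum_t\pi_t\ge|A|+\sum_{t\in B_g\setminus A}p_t-\sum_{t\in A\setminus B_g}p_t.\tag{4}$$
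Let $W_g=|A\setminus B_g|$. Then $W_g\le W\le2a$ and $|B_g\setminus A|=W_g+2g$.

If $W_g=0$, the last sum in (4) is empty. If $g=0$, every $p_t$ is at most $\delta$, so that sum is at most $2a\delta$. In both situations (3) follows.

Suppose finally that $g\ge1$ and $W_g\ge1$. Using $\log(1+x)\ge x/(1+x)$,
$$\psi(g+1,W-1)-\psi(g,W+1)=\frac{2g}{W+2g+1}\le\frac{2g}{W_g+2g}\le\log\Big(1+\frac{2g}{W_g}\Big).$$
Hence $p(g+1,W-1)\le(1+2g/W_g)\,p(g,W+1)$. By Lemma 2,
$$\sum_{t\in A\setminus B_g}p_t\le W_g\,p(g+1,W-1)\le(W_g+2g)\,p(g,W+1)\le\sum_{t\in B_g\setminus A}p_t.$$
The right-hand side of (4) is thus at least $|A|$. ∎

## B Proof of the oracle inequality (Theorem 2)

### B.1 Background on uniform deviations

We use two standard inequalities for an i.i.d. sample of size $N$.

- **DKW inequality** (Massart, 1990). The empirical distribution function satisfies $\mathbb P(\sup|\widehat F-F|>x)\le2e^{-2Nx^2}$.
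- **VC inequality** (Devroye & Lugosi, 2001, Chapters 2–4). Over a class of sets of VC dimension $D\ge1$, the largest gap between empirical and true probabilities exceeds $C_0\sqrt{D/N}+x$ with probability at most $e^{-2Nx^2}$, where $C_0$ is universal.

Half-spaces of $\mathbb R^{k+1}$, and Boolean combinations of a bounded number of them, have VC dimension $O(k)$.

Moreover, if $\sup|\widehat F-F|\le x$, the associated quantile functions satisfy
$$Q(u-x)\le\widehat Q(u)\le Q(u+x)\qquad\text{for }x<u<1-x.\tag{5}$$

Choose $c_0\ge18$ large enough for the following consequence of the VC inequality. On an event $\mathcal A$ of probability at least $1-1/N$, the empirical distribution functions of all the $s^\beta$ on the estimation set are uniformly within $\varepsilon$ of the true ones. On $\mathcal A$,
$$\lambda_\beta(u+\varepsilon)\le\widehat\lambda_\beta(u)\le\lambda_\beta(u-\varepsilon)\qquad\text{for all }\beta\text{ and }\varepsilon<u<1-\varepsilon.\tag{6}$$

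### B.2 Proof of Theorem 2

We first check that $\widehat\beta$ exists. The map $\beta\mapsto\widehat\lambda_\beta(\alpha/2-4\varepsilon)$ is nonnegative. It is affine on each of finitely many closed polyhedra covering $\mathbb R^k$, one per ordering of the scores. It thus has a minimizer, which lies in $\mathcal B$. The criterion $\widehat{\mathcal T}$ takes finitely many values, so it has a minimizer on $\mathcal B$. All conditions are semialgebraic, so this minimizer can be chosen measurably.

On $\mathcal A$, inequality (6) and the definition of $\mathcal B$ give, for every $\beta$,
$$\lambda_{\widehat\beta}(\alpha/2-\varepsilon)\le\widehat\lambda_{\widehat\beta}(\alpha/2-2\varepsilon)\le\widehat\lambda_\beta(\alpha/2-4\varepsilon)\le\lambda_\beta(\alpha/2-5\varepsilon).\tag{7}$$

Condition on the estimation set. By the DKW inequality, with probability at least $1-1/N$, the calibration distribution functions of $s=s^0$ and $s'=s^{\widehat\beta}$ are both within $\varepsilon/2$ of the true ones. We work on this event and on $\mathcal A$.

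Let $h=\lceil\sqrt{\Lambda N}+2\Lambda+3\rceil$. Since $\varepsilon<1$, we have $\Lambda<N$, and so
$$h+2\le3\sqrt{\Lambda N}+6\le N\varepsilon/2.$$
Also $|a-N\alpha/2|\le1$, whence $h<a$. For $|j-a|\le h$, the levels $j/N$ and $(N+1-j)/N$ are within $\varepsilon/2$ of $\alpha/2$ and $1-\alpha/2$, respectively. By (5) and (7),
$$\lambda_0(\alpha/2+\varepsilon)\le\ell_{a+h}(s)\le\ell_a(s)\le\lambda_0(\alpha/2-\varepsilon),\qquad\ell_{a-h}(s')\le\lambda^\star(\alpha/2-5\varepsilon).\tag{8}$$

If $\ell_{a-h}(s')\le\ell_{a+h}(s)$, Lemma 1 applies because $V\le N$. Then $\mathfrak L(\mathcal C_i)=\ell_a(s')\le\lambda^\star(\alpha/2-5\varepsilon)$. By (8), this is the case whenever $\lambda^\star(\alpha/2-5\varepsilon)\le\lambda_0(\alpha/2+\varepsilon)$.

Otherwise, domination gives
$$\mathfrak L(\mathcal C_i)\le\ell_a(s)\le\ell_{a-h}(s')+\ell_a(s)-\ell_{a+h}(s),$$
and (8) concludes. ∎

## C Proof of the rate for elliptical residuals (Theorem 3)

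In this appendix, the positive constants $c$ and $C$, and the meaning of "$N$ large", depend only on $\alpha$ and the law of $\zeta_1$. For $N$ large, $\Lambda\ge\log a\ge\frac12\log N\ge1$.

### C.1 Background on elliptical scores

Let $F$ be the distribution function of $\zeta_1$, let $X$ be an $N$-sample from $F$, and let $\kappa=\mathbb E[\ell_a(X)^2]$.

**Lemma 3.**

1. *$F$ is continuous, and $F^{-1}$ is strictly increasing and is Lipschitz on $[\alpha/8,1-\alpha/8]$.*
2. *For $N$ large, $\kappa\ge c$ and $\mathbb E[\ell_a(X)^4]\le C$.*
3. *If unit vectors $\mathbf u,\mathbf u'$ make an angle $\theta$, then for every $x$, the events $\{\mathbf u^\top\boldsymbol\zeta\le x\}$ and $\{\mathbf u'^\top\boldsymbol\zeta\le x\}$ have a symmetric difference of probability at most $\theta/\pi$.*

*Proof.* 1. As $m\ge3$, the vector $(\zeta_1,\zeta_2,\zeta_3)$ is spherical and almost surely nonzero. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence the law of $\zeta_1$ is a mixture of centered uniform laws, with an even density that is non-increasing on $(0,\infty)$. This density is positive at $F^{-1}(1-\alpha/8)$, because some mass lies beyond that point. The claim follows.

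2. The lower bound holds because $\ell_a(X)\to2F^{-1}(1-\alpha/2)>0$ in probability. If $\ell_a(X)>2x$, at least $a$ of the $|X_t|$ exceed $x$. This has probability at most
$$\big((eN/a)\,\mathbb E|\zeta_1|^\gamma\,x^{-\gamma}\big)^a\le(C/x)^{\gamma a}.$$
Integrating gives the moment bound as soon as $\gamma a\ge5$.

3. Project $\boldsymbol\zeta$ on a plane containing $\mathbf u$ and $\mathbf u'$, and condition on the norm of the projection. The two events become arcs of a circle that differ by a rotation of angle $\theta$. Their symmetric difference has angular measure at most $2\theta$. ∎

Up to an additive constant, $s^\beta=\mathbf v_\beta^\top\boldsymbol\zeta$, where $\mathbf v_\beta=M^\top(P_0^\top\mathbf e_i-K^\top\beta)$ and $\mathbf e_i$ is the $i$-th basis vector. These vectors fill the affine space $\mathbf v_0+\mathcal S$, with $\mathcal S=\operatorname{Im}(M^\top K^\top)$. None of them is zero, since $(\mathbf e_i^\top P_0-\beta^\top K)H=\mathbf e_i^\top H\ne0$.

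Let $\mathbf v_\star=\mathbf v_{\beta^\star}$ be the unique one orthogonal to $\mathcal S$. The matrix $P^\star$ is admissible and satisfies $P^\star\Gamma K^\top=0$, so its $i$-th score is $s^{\beta^\star}$.

Let $\theta_\beta\in[0,\pi/2)$ be the angle between $\mathbf v_\beta$ and $\mathbf v_\star$. Write $\sigma_\beta=\|\mathbf v_\beta\|$ and $\sigma_\star=\|\mathbf v_\star\|$. Then
$$\sigma_\star=\sigma_\beta\cos\theta_\beta,\qquad\lambda_\beta(u)=\sigma_\beta\big(F^{-1}(1-u)-F^{-1}(u)\big),\tag{9}$$
and SCP with score $s^\beta$ has expected squared length $\sigma_\beta^2\kappa$. The benchmark corresponds to $\beta=0$.

### C.2 The price of the guard

**Lemma 4.** *There is a constant $C_\star$ with the following property for $N$ large. If a fixed challenger $\beta$ satisfies $\theta_0\ge2\theta_\beta$ and $\theta_0^3\ge C_\star\Lambda/N$, then Algorithm 1 returns $\mathcal C_i^{P_1}$ with probability at least $1-C/N^2$.*

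*Proof.* Take $C_\star\ge3$, so that $N\theta_0\ge\max\{\Lambda,N^{2/3}\}$. Let $h=\lceil16\sqrt{\Lambda N\theta_0}\,\rceil$. Then
$$h\ge16\Lambda\qquad\text{and}\qquad h/N\le32\,\theta_0^2/\sqrt{C_\star}.\tag{10}$$
In particular, $h\le a/2$ if $C_\star$ is large.

On the calibration set, let $X_t=\mathbf v_0^\top\boldsymbol\zeta_t/\sigma_0$ and $X'_t=\mathbf v_\beta^\top\boldsymbol\zeta_t/\sigma_\beta$. The variables $U_t=F(X_t)$ and $U'_t=F(X'_t)$ are uniform. Let $D(u)=\{t:U_t\le u\}$ and $D'(u)=\{t:U'_t\le u\}$.

The angle between $\mathbf v_0$ and $\mathbf v_\beta$ is at most $3\theta_0/2$. By Lemma 3, each $t$ belongs to $D(u)\triangle D'(u)$ with probability at most $\theta_0/2$. Consider the following events, where $u$ ranges over the grid $\{0,1/N,\dots,1\}$ in (E1)–(E3).

- (E1) For all $u$, $\;|D(u)\triangle D'(u)|\le N\theta_0$.
- (E2) For all $u$, $\;\big||D(u)|-|D'(u)|\big|\le h$.
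- (E3) Each interval $(u,u+6h/N]\subset[0,1]$ contains at least $3h$ of the $U_t$ and at least $3h$ of the $U'_t$.
- (E4) The empirical distribution functions of $U$ and $U'$ are uniformly within $N^{-1/3}$ of the identity.

For one grid point, the failure probability is at most:

- $e^{-N^{1/3}/2}$ in (E1), by Hoeffding's inequality;
- $2\exp\big(-h^2/(N\theta_0+2h/3)\big)\le2N^{-4}$ in (E2), by Bernstein's inequality;
- $2e^{-3h/4}\le2N^{-6}$ in (E3), by the multiplicative Chernoff bound.

The DKW inequality handles (E4). All four events therefore hold with probability at least $1-C/N^2$. On their intersection, we check the hypotheses of Lemma 1.

*Step 1: the disagreement is small.* By (E4), the set of indices of the $a$ smallest $U_t$ differs from $D(a/N)$ by at most $N^{2/3}$ elements. The same holds for $U'$. By (E1), the two lower tails then differ by at most $3N\theta_0$ elements. The upper tails are treated in the same way, so $V\le6N\theta_0$. Hence
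$$\sqrt{\Lambda V}+2\Lambda+3\le(\sqrt6+5)\sqrt{\Lambda N\theta_0}\le h.$$

*Step 2: the order statistics are close.* Let $j,j'\in[N]$ with $|j-j'|\le2h$, and let $u$ be the smallest grid point with $u\ge U'_{(j')}$. By (E2), $|D(u)|\ge j'-h$. If $u+6h/N\le1$, then (E3) gives $|D(u+6h/N)|\ge j'+2h\ge j$. In all cases, $U_{(j)}\le u+6h/N$. By symmetry,
$$|U_{(j)}-U'_{(j')}|\le7h/N.$$
By (E4) and $h\le a/2$, the order statistics of ranks $a\pm h$ and $N+1-a\pm h$ of both samples lie in $[\alpha/8,1-\alpha/8]$. The Lipschitz property in Lemma 3 gives
$$\ell_{a-h}(X')\le\ell_{a+h}(X)+Ch/N.$$
With $u_0=(1+\alpha)/4\in(\alpha/2,1/2)$, event (E4) also gives $\ell_{a-h}(X')\ge F^{-1}(1-u_0)-F^{-1}(u_0)\ge c$.

*Step 3: the difference in scale prevails.* By (9),
$$1-\frac{\sigma_\beta}{\sigma_0}\ge\cos\frac{\theta_0}2-\cos\theta_0=2\sin\frac{3\theta_0}4\,\sin\frac{\theta_0}4\ge\frac{\theta_0^2}7.$$
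Therefore
$$\ell_{a-h}(s')=\sigma_\beta\,\ell_{a-h}(X')\le\sigma_0\big(\ell_{a+h}(X)+Ch/N-c\,\theta_0^2/7\big).$$
These constants $c$ and $C$ do not depend on $C_\star$. By (10), the right-hand side is at most $\sigma_0\ell_{a+h}(X)=\ell_{a+h}(s)$ for $C_\star$ large. Lemma 1 concludes. ∎

Now fix any challenger $\beta$. If the hypotheses of Lemma 4 fail, domination gives
$$\mathcal R_i\le1-\sigma_\star^2/\sigma_0^2=\sin^2\theta_0\le4\theta_\beta^2+(C_\star\Lambda/N)^{2/3}.$$

If they hold, we bound the length on the exceptional event by $L_i^{P_0}$ and apply the Cauchy–Schwarz inequality with Lemma 3. This gives $\mathbb E[\mathfrak L(\mathcal C_i)^2]\le\sigma_\beta^2\kappa+C\sigma_0^2/N$. Since $\sigma_\beta^2-\sigma_\star^2=\sigma_\beta^2\sin^2\theta_\beta\le\sigma_0^2\theta_\beta^2$, we get $\mathcal R_i\le\theta_\beta^2+C/N$.

By conditioning, every challenger $\widetilde\beta$ computed on the estimation set thus satisfies
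$$\mathcal R_i\le4\,\mathbb E\big[\theta_{\widetilde\beta}^2\big]+C(\Lambda/N)^{2/3}.\tag{11}$$

### C.3 The price of estimation

Domination gives $\mathcal R_i\le1$. If $5\varepsilon\ge\alpha/2$, then $k+3\Lambda\ge cN$ and Theorem 3 follows. Assume therefore that $5\varepsilon<\alpha/2$.

On $\mathcal A$, relations (6) and (9) give, for every $\beta$,
$$\widehat\lambda_{\beta^\star}(\alpha/2-2\varepsilon)\le\lambda_{\beta^\star}(\alpha/2-3\varepsilon)\le\lambda_\beta(\alpha/2-3\varepsilon)\le\widehat\lambda_\beta(\alpha/2-4\varepsilon).$$
Thus $\beta^\star\in\mathcal B$ on $\mathcal A$.

The vectors $\Delta_j\boldsymbol\zeta$ are i.i.d., spherical and almost surely nonzero. For two nonzero linear forms at angle $\vartheta$, the product of their signs at $\Delta_j\boldsymbol\zeta$ therefore has expectation $1-2\vartheta/\pi$. The extreme angles between $\mathbf v_\beta$ and a nonzero vector of $\mathcal S$ are $\pi/2\pm\theta_\beta$. Hence the population version of $\widehat{\mathcal T}(\beta)$ is $2\theta_\beta/\pi$.

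Let $\eta=\sup_\beta|\widehat{\mathcal T}(\beta)-2\theta_\beta/\pi|$. Each product of signs in (2) is a difference of two indicators of Boolean combinations of at most four half-spaces of $\mathbb R^{k+1}$. Integrating the VC inequality gives $\mathbb E[\eta^2]\le Ck/N$. On $\mathcal A$,
$$2\theta_{\widehat\beta}/\pi\le\widehat{\mathcal T}(\widehat\beta)+\eta\le\widehat{\mathcal T}(\beta^\star)+\eta\le2\eta.$$
It follows that $\mathbb E[\theta_{\widehat\beta}^2]\le\pi^2\,\mathbb E[\eta^2]+\pi^2/(4N)\le Ck/N$. With (11), this proves Theorem 3. ∎

**Plug-in MinT.** The orthogonality argument of Appendix C.1, applied to the sample covariance matrix, identifies plug-in MinT with the least-squares slope $\widetilde\beta$ of $s^0$ on $\mathbf z$, with an intercept. For Gaussian residuals, the formula for the mean of an inverse Wishart matrix gives
$$\mathbb E\big[\tan^2\theta_{\widetilde\beta}\big]=\frac{\mathbb E\big[(\widetilde\beta-\beta^\star)^\top K\Gamma K^\top(\widetilde\beta-\beta^\star)\big]}{\sigma_\star^2}=\frac{k}{N-k-2}.$$
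As $\theta\le\tan\theta$, inequality (11) yields the bound stated in Section 4.1.

## D Proof of the lower bounds (Theorem 4)

The linear forms $s=(P_0\widehat{\mathbf s})_i$ and $z_1,\dots,z_k$ are linearly independent, because $KH=0$ and $\mathbf e_i^\top P_0H\ne0$. Complete them into coordinates $(s,\mathbf z,\mathbf z')$ of $\mathbb R^m$.

A procedure observes $2N$ such triples and the new $\mathbf z$. Since $y_i-s$ is a known function of $\mathbf z$, we view $\mathcal C_i$, after translation, as a prediction set for the new $s$. Write $L=\mathfrak L(\mathcal C_i)$ and $L_0=L_i^{P_0}$.

When $s$ has a continuous law, the benchmark has miscoverage exactly $2a/(N+1)$. For a $\delta$-safe procedure, therefore,
$$L\le L_0\qquad\text{and}\qquad(\text{coverage of the benchmark})-(\text{coverage of }\mathcal C_i)\le\delta.\tag{12}$$

### D.1 Proof of part (a)

Let $(s,\mathbf z,\mathbf z')$ be uniform on $[-R,R]^m$. The benchmark has coverage $\mathbb E[L_0]/(2R)$, and $\mathcal C_i$ has coverage at most $\mathbb E[L]/(2R)$. By (12) with $\delta=0$, we get $L=L_0$ almost surely.

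Let $R\to\infty$ along the integers. For Lebesgue-almost all inputs of the procedure, $L=L_0$ holds with probability one over its randomization. This proves the claim for every distribution with a density. ∎

### D.2 Proof of part (b): the term $(\Lambda/N)^{2/3}$

Constants now depend only on $\alpha$. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Set $q=\Phi^{-1}(1-\alpha/2)$ and $\varphi_0=\varphi(q)$. Let $\kappa$ be as in Appendix C with $F=\Phi$, and let $\overline{\mathcal R}$ be the supremum in the theorem.

We compare a Gaussian law, under which reconciliation helps, with a nearby law under which the benchmark is a density level set. The optimality of such sets is classical (see Lei et al., 2013).

**The two laws.** Let $\rho=c_2\min\{1,\Lambda/N\}^{1/3}$, where the small constant $c_2$ is chosen below. For $N$ large, $\rho\ge c_2N^{-1/3}$.

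Let $\nu$ be the product of the Lebesgue measure for $s$ and the standard Gaussian measure for $(\mathbf z,\mathbf z')$. Let $\mathbb P_\rho$ have density $f=\varphi(s-\rho z_1)$ with respect to $\nu$. This law is a non-degenerate Gaussian. Under it, the benchmark and the oracle have expected squared lengths $(1+\rho^2)\kappa$ and $\kappa$.

Define
$$\widetilde f=\begin{cases}\max\{f,\varphi_0\}&\text{if }|s|<q-\rho,\\ \varphi_0&\text{if }q-\rho\le|s|\le q+\rho,\\ \min\{f,\varphi_0\}&\text{if }|s|>q+\rho,\end{cases}$$
and let $\mathbb Q$ have density $\widetilde f/Z$ with respect to $\nu$, where $Z=\int\widetilde f\,d\nu$.

**The laws are close.** Wherever $\widetilde f\ne f$, we have $\widetilde f=\varphi_0$ and $\big||s|-q\big|\le\rho(1+|z_1|)$. As $\varphi$ is $\frac12$-Lipschitz, $|f-\widetilde f|\le\rho(1+|z_1|)$ there. Consequently,
$$\int|f-\widetilde f|\,d\nu\le C\rho^2,\qquad|Z-1|\le C\rho^2,\qquad\int\frac{(f-\widetilde f)^2}{\widetilde f}\,d\nu\le C\rho^3.$$
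The likelihood ratio $r=d\mathbb P_\rho/d\mathbb Q=Zf/\widetilde f$ is thus bounded by a constant and satisfies $\mathbb E_{\mathbb Q}[(r-1)^2]\le C\rho^3$. On a bounded range, $r^4\le1+4(r-1)+C(r-1)^2$. Hence, for a constant $C_1$,
$$\mathbb E_{\mathbb Q}[r^4]\le1+C_1\rho^3.\tag{13}$$

**Almost nothing is gained under $\mathbb Q$.** Let $\mathcal E$ be the event that the calibration scores satisfy $|s_{(a)}+q|\le\rho$ and $|s_{(N+1-a)}-q|\le\rho$.

Under both laws, the distribution function of $s$ is uniformly within $C\rho^2$ of $\Phi$. On the other hand, $\Phi$ varies by at least $c\rho$ over a distance $\rho$ on either side of $\pm q$. For $c_2$ small and $N$ large, the DKW inequality gives
$$\max\{\mathbb P_\rho(\mathcal E^c),\,\mathbb Q(\mathcal E^c)\}\le2e^{-c_1N\rho^2},\tag{14}$$
where $c_1$, like $C_1$, does not depend on $c_2$.

On $\mathcal E$, for every $\mathbf z$, we have $\widetilde f\ge\varphi_0$ on the benchmark interval $I$ and $\widetilde f\le\varphi_0$ outside it. Hence $(\mathbf 1_I-\mathbf 1_{\mathcal C_i})(\widetilde f-\varphi_0)\ge0$, and so
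$$\int_I\widetilde f\,ds-\int_{\mathcal C_i}\widetilde f\,ds\ge\varphi_0(L_0-L).$$

Let $Y$ be the average of $(L_0-L)\mathbf 1_{\mathcal E}$ over the randomization and over a standard Gaussian new $\mathbf z$. It is a function of the $2N$ observations, with values in $[0,4q]$ once $c_2\le q$. Integrating the last display and using (12),
$$\delta\ge\frac{\varphi_0}Z\,\mathbb E_{\mathbb Q}[Y]-\mathbb Q(\mathcal E^c).$$
Thus $\mathbb E_{\mathbb Q}[Y]\le Ce^{-b}$, where $b=\min\{\Lambda,\,c_1N\rho^2\}$.

**Return to the Gaussian law.** Hölder's inequality and (13) give
$$\mathbb E_{\mathbb P_\rho}[Y]\le\mathbb E_{\mathbb Q}\big[Y^{4/3}\big]^{3/4}(1+C_1\rho^3)^{2N/4}\le C\exp\big(-3b/4+C_1N\rho^3/2\big).$$
We have $N\rho^3\le c_2^3\Lambda$ and $N\rho^3\le c_2N\rho^2$. Choose $c_2$ small enough that $C_1N\rho^3/2\le b/20$. For $N$ large, $b\ge\log a$, and hence $\mathbb E_{\mathbb P_\rho}[Y]\le CN^{-7/10}$.

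On $\mathcal E$, we have $L_0^2-L^2\le8q(L_0-L)$. On $\mathcal E^c$, we use the Cauchy–Schwarz inequality with (14) and Lemma 3. Together these give $\mathbb E_{\mathbb P_\rho}[L_0^2-L^2]\le CN^{-7/10}$. Since $\rho^2\ge c_2^2N^{-2/3}$ and $7/10>2/3$, for $N$ large,
$$\overline{\mathcal R}\ge\frac{\rho^2\kappa-CN^{-7/10}}{(1+\rho^2)\kappa}\ge\frac{\rho^2}4=\frac{c_2^2}4\min\Big\{1,\frac\Lambda N\Big\}^{2/3}.\tag{15}$$

### D.3 Proof of part (b): the term $k/N$

This part is a standard Bayesian argument. We first note that
$$\kappa\le4q^2+C/N.\tag{16}$$
Indeed, $\ell_a(X)^2$ is a function of two uniform order statistics that is smooth near $(\alpha/2,1-\alpha/2)$. Their means are within $1/N$ of these values, and their variances are at most $1/N$. A second-order Taylor expansion on a fixed neighborhood gives (16). The complement of this neighborhood has exponentially small probability, and its contribution is negligible by Lemma 3.

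Draw $\beta\sim\mathcal N(0,\mathrm{Id}_k/k)$ and let $s=\beta^\top\mathbf z+\xi$, with $(\xi,\mathbf z,\mathbf z')$ standard Gaussian. Given $\beta$, the expectation of $L^2$ is at most $\kappa+\overline{\mathcal R}(1+\|\beta\|^2)\kappa$. Averaging over $\beta$,
$$\mathbb E[L^2]\le(1+2\overline{\mathcal R})\,\kappa.\tag{17}$$

Given the observations and the new $\mathbf z$, the new $s$ is Gaussian with variance
$$\tau^2=1+\mathbf z^\top\Big(k\,\mathrm{Id}_k+\sum_{t=1}^{2N}\mathbf z_t\mathbf z_t^\top\Big)^{-1}\mathbf z.$$
By concavity of $\Phi$ on $[0,\infty)$, a set of measure $L$ has conditional probability at most
$$2\Phi\Big(\frac L{2\tau}\Big)-1\le1-\alpha+\varphi_0\Big(\frac L\tau-2q\Big).$$
Since $\delta\le1/a$, the coverage is at least $1-\alpha-2/N$. Thus $\mathbb E[L/\tau]\ge2q-C/N$, and by the Cauchy–Schwarz inequality,
$$\mathbb E[L^2]\ \mathbb E[\tau^{-2}]\ge4q^2-C/N.\tag{18}$$

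Let $N'=2N+1$, and let $S$ be the sum of the $N'$ matrices $\mathbf z_t\mathbf z_t^\top$, including the new point. The Sherman–Morrison formula and exchangeability give
$$1-\mathbb E[\tau^{-2}]=\frac1{N'}\,\mathbb E\operatorname{Tr}\big(S(S+k\,\mathrm{Id}_k)^{-1}\big).$$
We have $\mathbb E\operatorname{Tr}S=N'k$ and $\mathbb E\operatorname{Tr}(S^2)=N'k(N'+k+1)$. The Cauchy–Schwarz inequality, applied to the eigenvalues of $S$, then yields
$$1-\mathbb E[\tau^{-2}]\ge\frac{(\mathbb E\operatorname{Tr}S)^2}{N'\,\mathbb E\operatorname{Tr}(S^2+kS)}=\frac k{2N+2k+2}.$$

With (16)–(18), we obtain $\overline{\mathcal R}\ge c\min\{1,k/N\}-C/N$. By (15), $C/N\le\overline{\mathcal R}$ for $N$ large, so $2\overline{\mathcal R}\ge c\min\{1,k/N\}$. Adding (15) proves part (b). ∎

## E Proof of Proposition 1

Choose $\omega\in(0,1)$ with $\omega<\alpha<1-(1-\omega)^2$. Let the components of $\widehat{\mathbf s}$ be independent. Each equals $0$ with probability $1-\omega$ and is otherwise uniform on $[-1,1]$. Section 4.2 shows that this residual law can occur.

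Each component is positive with probability $\omega/2<\alpha/2$, and negative with the same probability. Hence $L_i^{\mathrm{Id}}=0$ with probability tending to one. Since $L_i^{\mathrm{Id}}\le2$, the denominator, which is positive, tends to zero.

Let $P$ be a projection onto $\operatorname{Im}(H)$, and let $P'$ consist of its first $n$ rows. Then $P=HP'$, and $P'$ has rank $n$. If each row of $P'$ has a single nonzero entry, these entries lie in distinct columns. A row of $H$ with at least two nonzero entries then produces a row of $P$ with at least two nonzero entries. In all cases, therefore, some row $j$ of $P$ has at least two nonzero entries.

The score $(P\widehat{\mathbf s})_j$ is symmetric, and it is nonzero with probability at least $1-(1-\omega)^2>\alpha$. So for some $x>0$, it exceeds $x$ with probability greater than $\alpha/2$. Then $L_j^P\ge2x$ with probability tending to one, and the numerator stays bounded away from zero. ∎
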